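# A Margin Characterisation of Learning from the Read-Out Qubit of a Tunable Quantum Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A tunable quantum neural network applied to a quantum example leaves its error rate on the read-out qubit. We determine which finite concept classes can be learnt under every distribution when only this qubit is measured, in the computational basis. With one measurement per example, the attainable accuracy is given by a *balanced margin*. This is the margin of a bounded-norm linear embedding of the class, normalised by its mean under a worst-case product distribution. With a second measurement, taken before the network, learnability is governed by a one-sided margin.

Both results fix the number of examples up to a polynomial, a factor logarithmic in the size of the class, and an arbitrarily small loss of accuracy. They do not bound running time or gate count. They also characterise distribution-free learning from correlational and from general statistical queries.

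Three consequences follow. In both models a class and its dual are equally hard, up to the same losses. One measurement suffices for a class of exponential approximate rank. Finally, distribution-free statistical query complexity can grow exponentially under the XOR or OR of two concepts.

## 1 Introduction

Quantum neural networks are usually trained by measuring a small output register and adjusting the gates according to the result. The tunable networks of Pham Ngoc and Wiklicky [1] are a simple instance. They consist of multi-controlled $\mathbf X$ gates acting on one read-out qubit, and they can express every Boolean function. On a quantum example [2], the read-out is found in state $|1\rangle$ with probability equal to the error of the network. Their paper closes by asking which classes can then be PAC learnt under an unknown distribution, and from how few examples. For unrestricted measurements the answer is the VC dimension [3]. Here we answer the question for measurements of the read-out qubit.

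The question has a classical counterpart. Learning from error rates is learning from correlational statistical queries [4, 5], whose efficient version is equivalent to Valiant's evolvability [6, 7]. For a fixed distribution this model is well understood [8, 9]. For an unknown distribution, weak learning is characterised by the margin of the class [7]. The margin does not decide accurate learning: Feldman showed that conjunctions, which have a large margin, need superpolynomially many queries [10]. His parameter was introduced as a lower bound, and we know of no earlier characterisation beyond weak learning. For general statistical queries [11], Feldman gave a characterisation by a statistical dimension [12], and Patel recently separated learnability from the existence of a low-dimensional embedding [13].

We show that linear embeddings characterise both models, provided that the embedding may depend on a product distribution over inputs and concepts. For one measurement per example, the best advantage over random guessing is essentially the ratio of the margin of the embedding to its mean. A single algorithm, which uses one example per update, attains this ratio. A related parameter governs two measurements. Both parameters treat inputs and concepts symmetrically, and we use them to derive the three consequences stated in the abstract. Our results concern the number of examples only.

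Several ingredients are borrowed. The lower bounds compare a learner with a reference run, as in [10, 11, 12]. The dual forms of our parameters are statistical dimensions in the spirit of [12], and the two-measurement theorem can be read as a geometric form of the characterisation given there. Factorisation norms were related to margins in [14] and to non-interactive private learning in [15, 16]. Product distributions appear in Sherstov's description of the fixed-distribution dimension [17]. Adapting an estimator to the current multiplicative weights is an idea from partial monitoring [18].

## 2 Learning from the Read-Out Qubit

Let $X\subseteq\{0,1\}^n$. We write a bit $q$ as the sign $(-1)^q$, so that XOR becomes multiplication. A concept class $C$ is a finite family of functions $X\to\{\pm1\}$. Its *table* is the matrix with entries $C(x,c)=c(x)$.

A quantum example for a target $c$ and a distribution $D$ is
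$$|\phi\rangle=\sum_{x\in X}\sqrt{D(x)}\,|x\rangle|c(x)\rangle .$$
By [1], the network can be tuned to any function $h$, and it then multiplies the read-out sign by $h(x)$. Measuring the read-out gives $c(x)h(x)$ for an unseen $x\sim D$. The mean of this outcome is the *advantage* $1-2\,\mathrm{err}_D(c,h)$.

We consider two kinds of learner. Both are adaptive and randomised, use each copy once, and finally output a Boolean function.

- A *one-measurement learner* chooses $h$, applies the network and measures the read-out.
- A *two-measurement learner* also measures the read-out beforehand, and may choose $h$ after seeing the result. It thus observes $c(x)$ and $h(x)$ for the same unseen $x$.

Let $a_1(C,T)$ and $a_2(C,T)$ be the supremum of the expected advantages that these learners can guarantee with $T$ copies, for all $c\in C$ and all $D$.

A statistical query returns $\mathbb E_D\,\psi(x,c(x))$ within a tolerance $\tau$, for a chosen $\psi$ with $|\psi|\le1$. It is correlational if $\psi(x,y)=y\,h(x)$. A query can be answered, with failure probability $\delta$, from $O(\tau^{-2}\log(1/\delta))$ copies. This takes one measurement per copy in the correlational case and two in general. Conversely, $O(1)$ queries of the corresponding kind simulate one copy within total variation distance $O(\tau)$. Our two models are therefore polynomially equivalent to the two query models, with cost measured by the number of queries plus $1/\tau$.

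For real matrices indexed by $X\times C$, write $\langle A,g\rangle=\sum_{x,c}A(x,c)g(x,c)$, and let $\circ$ be the entrywise product. The *factorisation norm* is
$$\gamma_2(g)=\min\Big\{\max_x\|u_x\|\cdot\max_c\|v_c\|\ :\ g(x,c)=\langle u_x,v_c\rangle\Big\},$$
and $\gamma_2^*$ is its dual norm. We use the following standard facts, see [14].

- **(F1)** $\gamma_2$ is a norm, is invariant under transposition and is submultiplicative under $\circ$. It dominates the largest absolute entry, with equality for matrices of rank one.
- **(F2)** If $|h|\le1$, then $\sum_c\big|\sum_xA(x,c)h(x)\big|\le\gamma_2^*(A)$.
- **(F3)** $\gamma_2^*(A)\le\sqrt{|X||C|}\,\|A\|$, where $\|A\|$ is the spectral norm.
- **(F4)** (Grothendieck's inequality.) If $\gamma_2(g)\le B$, there is a random pair $h\in\{\pm1\}^X$, $b\in\{\pm1\}^C$ with $g(x,c)=2B\,\mathbb E[h(x)b(c)]$.

## 3 From Concept Class to Balanced Margin

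Let $M\ge1$ and let $P=\nu\times\pi$ be a product probability distribution on $X\times C$. Put
$$\beta_P=\max\Big\{\min_{x,c}\,c(x)g(x,c)\ :\ \gamma_2(g)\le M,\ \ |\langle P,g\rangle|\le1\Big\}.$$
The *balanced margin* of $C$ is
$$\beta(C,M)=\min_{P\text{ product}}\beta_P .$$
Taking $g=0$ shows that $\beta\ge0$, and taking $P$ to be a point mass shows that $\beta\le1$.

For $M=1$ the constraint on the mean is automatic, so $\beta(C,1)$ is the usual margin. For larger $M$ the entries of $g$ may be large, provided that they are rare or cancel under $P$.

**Example 3.1.** If one matrix with $\gamma_2(g)\le M$ satisfies $1-\epsilon\le c(x)g(x,c)\le1$ everywhere, then $\beta(C,M)\ge1-\epsilon$. The point functions have the table $1-2[x=a]$, of norm at most 3, so for them $\beta(C,3)=1$.

**Example 3.2.** A network with one active gate computes a monomial $\prod_{i\in I}x_i$. The matrix $g(x,I)=2|\{i\in I:x_i=0\}|-1$ has margin 1 and norm at most $2n+1$. Its mean can be of order $n$, so it only shows that $\beta=\Omega(1/n)$.

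We need two other descriptions of $\beta$. The first produces hard instances and the second drives the algorithm.

**Lemma 3.1.** *For every product distribution $P$,*
$$\beta_P=\min_{Q,\,t}\Big(|t|+M\,\gamma_2^*(Q\circ C-tP)\Big),$$
*where $Q$ ranges over all probability distributions on $X\times C$ and $t$ over the reals.*

*Proof.* We have
$$\beta_P=\max_{\gamma_2(g)\le M}\ \inf_{Q,t}\ \Big(\langle Q\circ C,g\rangle-t\langle P,g\rangle+|t|\Big),$$
because the infimum is $-\infty$ when $|\langle P,g\rangle|>1$ and is the margin of $g$ otherwise. The expression is affine in $g$ and convex in $(Q,t)$, and $g$ ranges over a compact convex set. The minimax theorem lets us maximise over $g$ first, which gives the formula. By compactness and the term $|t|$, the minimum is attained, even jointly in $(P,Q,t)$. ∎

**Lemma 3.2.** *Let $\beta=\beta(C,M)$. For every distribution $\pi$ on $C$ there is a matrix $g$ with $\gamma_2(g)\le2M$ such that, for all $x$ and $c$,*
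$$c(x)g(x,c)\ge\beta\qquad\text{and}\qquad \bar g(x):=\sum_{c'}\pi(c')g(x,c')\in[-1,1].$$

*Proof.* Let $\mathcal G$ be the compact convex set of matrices with norm at most $M$ and margin at least $\beta$. For every $\nu$, some $g\in\mathcal G$ has $|\mathbb E_\nu\bar g|\le1$. Two applications of the minimax theorem give $g',g''\in\mathcal G$ with $\bar g'(x)\le1$ and $\bar g''(x)\ge-1$ for all $x$.

For each $x$, the segment between $\bar g'(x)$ and $\bar g''(x)$ therefore meets $[-1,1]$. So we can choose $\lambda(x)\in[0,1]$ such that
$$g(x,c)=\lambda(x)g'(x,c)+(1-\lambda(x))g''(x,c)$$
has all its row means in $[-1,1]$. The margin is preserved, and $\gamma_2(g)\le2M$ by (F1). ∎

## 4 Learning Algorithm

The learner keeps a distribution $\pi$ on $C$ and embeds the class according to Lemma 3.2. The row means $\bar g$ serve as a randomised hypothesis. If this hypothesis has advantage below $\beta$, then the column of the target correlates with the labels better than the average column does. By (F4), a single measurement gives an unbiased estimate of the correlations of all columns at once.

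> **Algorithm 1: Learning from one measurement per copy**
>
> 1. Let $\pi_1$ be uniform on $C$, and let $\eta=\sqrt{2\ln|C|/T}$.
> 2. For $k=1,\dots,T$:
>    - Let $g_k$ be the matrix of Lemma 3.2 for $\pi_k$.
>    - Draw sign vectors $(h_k,b_k)$ with $g_k(x,c)=4M\,\mathbb E[h_k(x)b_k(c)]$.
>    - Tune the network to $h_k$, apply it to a fresh copy and measure $o_k\in\{\pm1\}$.
>    - Set $\pi_{k+1}(c)\propto\pi_k(c)\exp(\eta\,o_kb_k(c))$.
> 3. Pick $k\le T$ uniformly, and output a random Boolean $h$ with $\mathbb E\,h(x)=\bar g_k(x)$.

### 4.1 Proof of Correctness

The first lemma is the usual regret bound for exponential weights [19].

**Lemma 4.1.** *For any outcomes $o_k\in\{\pm1\}$, any sign vectors $b_k$ and any $c^*\in C$,*
$$\sum_{k=1}^T o_k\big(b_k(c^*)-\mathbb E_{\pi_k}b_k\big)\le\sqrt{2T\ln|C|}.$$

*Proof.* We may assume $|C|>1$. By Hoeffding's lemma, the logarithm of the $k$-th normalising constant is at most $\eta o_k\mathbb E_{\pi_k}b_k+\eta^2/2$. Since $\pi_{T+1}(c^*)\le1$, the sum is at most $\ln|C|/\eta+\eta T/2$. ∎

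**Lemma 4.2.** *For every target and distribution, Algorithm 1 has expected advantage at least $\beta(C,M)-6M\sqrt{\ln|C|/T}$.*

*Proof.* Let $c^*$ be the target. Conditionally on the first $k-1$ steps, for every $c$,
$$4M\,\mathbb E[o_kb_k(c)]=\mathbb E_D[c^*(x)g_k(x,c)].$$
For $c=c^*$ the right-hand side is at least $\beta$. Its average under $\pi_k$ is $\mathbb E_D[c^*\bar g_k]$. Taking expectations in Lemma 4.1 gives
$$\beta-\frac1T\sum_k\mathbb E\,\mathbb E_D[c^*\bar g_k]\le4M\sqrt{2\ln|C|/T}.$$
The average on the left is the expected advantage of the output. ∎

### 4.2 Proof of Optimality up to a Polynomial

**Lemma 4.3.** $a_1(C,T)\le\beta(C,M)+7(T+1)/\sqrt M$.

*Proof.* Take $P=\nu\times\pi$, $Q$ and $t$ attaining $\beta=\beta(C,M)$ in Lemma 3.1. Then $|t|\le\beta$ and $\gamma_2^*(Q\circ C-tP)\le1/M$.

Draw the target $c$ from the marginal $Q(c)$, and pair it with the distribution $D_c=Q(\cdot\mid c)$. Write
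$$\mu_c(x)=D_c(x)c(x),\qquad t_c=t\,\pi(c)/Q(c).$$
The advantage of $h$ is $\langle\mu_c,h\rangle$. We have $\mathbb E_c|t_c|\le\beta$, and (F2) gives
$$\mathbb E_c\,|\langle\mu_c-t_c\nu,h\rangle|\le1/M\qquad\text{whenever }|h|\le1.\tag{1}$$

The learner may obtain information about $t_c$, so we discretise this number. Let $L=\lceil\sqrt M\rceil$. Obtain $s_c$ by clipping $t_c$ to $[-1,1]$ and rounding towards zero to a multiple of $1/L$. Taking $h\equiv1$ in (1) shows that $\mathbb E_c(|t_c|-1)_+\le1/M$. Hence $\mathbb E_c|t_c-s_c|\le1/M+1/L$.

There are $2L+1$ possible values of $s_c$. For any family $(h_s)$ of Boolean functions indexed by these values, applying (1) to each member gives
$$\mathbb E_c\,|\langle\mu_c-s_c\nu,h_{s_c}\rangle|\le\frac{2L+2}M+\frac1L\le\frac7{\sqrt M}=:\xi.\tag{2}$$
By averaging, (2) also holds for a random function whose law depends on $c$ only through $s_c$.

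Now consider a reference run of the learner, in which the network $h$ returns a sign with mean $s_c\langle\nu,h\rangle$. Inequality (2) applies to every network chosen in this run, and to its output. The output therefore has expected advantage at most $\mathbb E_c|s_c|+\xi\le\beta+\xi$.

Couple the true and reference runs, using the same internal randomness and an optimal coupling of each outcome. By (2), they first differ at a given step with probability at most $\xi/2$. Two advantages differ by at most 2, so the true run has expected advantage at most $\beta+\xi+T\xi$. This is an average over the pairs $(c,D_c)$, so the bound holds for one of them. ∎

Lemmas 4.2 and 4.3 together give the main result.

**Theorem 4.1.** *For every finite class $C$, every $M\ge1$ and every $T\ge1$,*
$$\beta(C,M)-6M\sqrt{\frac{\ln|C|}{T}}\ \le\ a_1(C,T)\ \le\ \beta(C,M)+\frac{7(T+1)}{\sqrt M}.$$

In particular, suppose that some one-measurement learner guarantees advantage $a$ with $T$ copies, and let $0<\epsilon<1$. With $M=196(T+1)^2/\epsilon^2$, Algorithm 1 guarantees $a-\epsilon$ from $O(T^4\ln|C|/\epsilon^6)$ copies.

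**Corollary 4.1.** *Let $C_n$ be classes on $\{0,1\}^n$ with $\ln|C_n|$ polynomial in $n$. The following are equivalent.*

1. *One-measurement learners $(\epsilon,\delta)$-PAC learn $C_n$ from $\mathrm{poly}(n,1/\epsilon,1/\delta)$ copies.*
2. *There is a polynomial $M$ such that $\beta(C_n,M(n,1/\epsilon))\ge1-\epsilon$ for all $n$ and all $0<\epsilon<1$.*

*Proof.* An $(\epsilon/8,\epsilon/8)$-PAC learner has expected advantage at least $1-\epsilon/2$, so the upper bound in Theorem 4.1 gives statement 2. Conversely, statement 2 and the lower bound give expected error at most $\epsilon\delta$ from polynomially many copies. Markov's inequality then gives statement 1. ∎

## 5 Measuring the Read-Out Qubit Twice

Assume that both labels occur in the table, since otherwise there is nothing to learn. For a product distribution $P$ and a label $y$, put
$$\sigma_{P,y}=\max_{\gamma_2(g)\le1}\Big(\min_{(x,c):\,c(x)=y}g(x,c)-\langle P,g\rangle\Big).$$
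The *one-sided margin* of $C$ is
$$\sigma(C)=\min_{P\text{ product}}\ \max_{y=\pm1}\ \sigma_{P,y}.$$
Thus only the entries of one label have to be separated from the mean. By the minimax theorem,
$$\sigma_{P,y}=\min_{Q_y}\gamma_2^*(Q_y-P),\tag{3}$$
where $Q_y$ ranges over the distributions supported on entries labelled $y$. So $\sigma$ is positive, and it is small exactly when each label supports a distribution close to the same product distribution.

**Example 5.1.** Suppose that in some submatrix the entries of one label form a biregular graph, with density at most $1/2$ and normalised second singular value $\lambda$. Taking $P$, $Q_+$ and $Q_-$ uniform, (3) and (F3) give $\sigma\le\lambda$. For parities on $n\ge2$ bits, take the entries $+1$ among non-zero inputs and non-zero parities. This gives $\sigma\le2^{1-n/2}$.

**Lemma 5.1.** *Let $\sigma=\sigma(C)$. For every distribution $\pi$ on $C$ there are a function $\ell:X\to\{\pm1\}$ and a matrix $G$ with $\gamma_2(G)\le2$ such that every row of $G$ has mean zero under $\pi$, and $G(x,c)\ge\sigma/2$ whenever $c(x)=\ell(x)$.*

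*Proof.* For pairs of matrices with $\gamma_2(g_+)+\gamma_2(g_-)\le1$, define
$$e_y(x)=\min\big(\{1\}\cup\{g_y(x,c):c(x)=y\}\big)-\bar g_y(x).$$
This is a continuous concave function of the pair.

Given $\nu$, choose $y$ and $g_y$ witnessing $\sigma_{\nu\times\pi,y}\ge\sigma$, and set $g_{-y}=0$. Then $\mathbb E_\nu[e_++e_-]\ge\sigma$. By the minimax theorem, a single pair satisfies $e_+(x)+e_-(x)\ge\sigma$ for every $x$.

Choose $\ell(x)$ with $e_{\ell(x)}(x)\ge\sigma/2$, and set $G(x,c)=g_{\ell(x)}(x,c)-\bar g_{\ell(x)}(x)$. Each of the two terms has norm at most 1 by (F1). ∎

**Theorem 5.1.** *For every finite class $C$ whose table contains both labels, and every $T\ge1$,*
$$1-\frac{23}{\sigma(C)}\sqrt{\frac{\ln|C|}T}\ \le\ a_2(C,T)\ \le\ (3T+1)\,\sigma(C).$$

*Proof of the left inequality.* Run the updates of Algorithm 1 with the pair $(\ell_k,G_k)$ of Lemma 5.1, drawing $(h_k,b_k)$ so that $G_k(x,c)=4\,\mathbb E[h_k(x)b_k(c)]$. Let $c^*$ be the target. With probability $1/2$, tune the network to $h_k$ and record $o_k=h_k(x)$. Otherwise tune it to $\ell_kh_k$ and record $o_k=c^*(x)\ell_k(x)h_k(x)$. Conditionally on the earlier steps,
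$$4\,\mathbb E[o_kb_k(c)]=\mathbb E_D\big[\,[c^*(x)=\ell_k(x)]\,G_k(x,c)\big].$$
The right-hand side has mean zero under $\pi_k$. For $c=c^*$ it is at least $\frac\sigma2\,\mathrm{err}_D(c^*,-\ell_k)$. Output $-\ell_k$ for a uniform $k$. By Lemma 4.1 its expected error is at most $\frac8\sigma\sqrt{2\ln|C|/T}$, and $16\sqrt2<23$.

*Proof of the right inequality.* By (3), choose $P=\nu\times\pi$ and $Q_\pm$ with $\gamma_2^*(Q_\pm-P)\le\sigma$. Let $Q=(Q_++Q_-)/2$. Draw $c$ from its marginal and use $D_c=Q(\cdot\mid c)$. By (F2), $\sum_c|Q(c)-\pi(c)|\le\sigma$.

In the reference run, $x$ is drawn from $\nu$ and its label is an independent fair sign. This run is independent of $c$. Its output $h$ therefore has expected advantage
$$\tfrac12\,\mathbb E\big[\mathbb E_{Q_+}h(x)-\mathbb E_{Q_-}h(x)\big]\le\sigma .$$

At any step, let $h_y$ be the network used after seeing the label $y$. For fixed $h_\pm$, the probability of target $c$, label $y$ and value $h_y(x)=z$ is
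$$\tfrac12Q_y\big(\{h_y=z\}\times\{c\}\big)$$
for a true copy, and $\tfrac12Q(c)\nu(h_y=z)$ for a reference copy. Apply (F2) to each of the four pairs $(y,z)$, and then replace $\pi(c)$ by $Q(c)$. The two distributions differ by at most $2\sigma+\sigma$ in $\ell_1$ norm.

Coupled as in Lemma 4.3, the runs thus differ with probability at most $3T\sigma/2$. This adds at most $3T\sigma$ to the advantage. ∎

When $\ln|C_n|$ is polynomial, it follows that polynomially many statistical queries of inverse polynomial tolerance learn $C_n$ under every distribution if and only if $1/\sigma(C_n)$ is polynomially bounded.

## 6 Consequences

### 6.1 Exchanging Inputs and Concepts

The dual class $C^*$ has the transposed table. Its inputs are the concepts of $C$, and its concepts are the maps $c\mapsto c(x)$. A distribution-free learner treats the two sides very differently, but $\beta$ and $\sigma$ are invariant under transposition. Theorems 4.1 and 5.1 therefore give the following.

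**Corollary 6.1.** *Let $0<\epsilon<1$ and $|X|\ge2$.*

1. *If $a_1(C,T)\ge a$, then $a_1(C^*,T')\ge a-\epsilon$ for some $T'=O(T^4\ln|X|/\epsilon^6)$.*
2. *If $a_2(C,T)\ge a>0$, then $a_2(C^*,T')\ge1-\epsilon$ for some $T'=O(T^2\ln|X|/(a\epsilon)^2)$.*

### 6.2 Learning without Fixed Features

In Example 3.1 one embedding approximates the whole table, so learning amounts to regression on fixed features. We now show that one measurement can do exponentially more.

Let $N=2^n$, $r=n^{10}$ and $m=2n^{21}+1$. These exponents are not optimised. For $x,a\in\{0,1\}^n$, draw independent uniform vectors $u_x,v_a\in\{\pm1\}^m$, and put
$$Z(x,a)=\langle u_x,v_a\rangle/\sqrt m,\qquad H(x,a)=\operatorname{sign}Z(x,a).$$
Thus $H$ is the table of $N$ random majority functions on $N$ random points. We also need the polynomials
$$p_\pm(z)=z\big((z\pm1)^2+1\big)=z^3\pm2z^2+2z,$$
which we apply entrywise. Both matrices $p_\pm(Z)$ have the signs of $H$. Since $m$ is odd, their entries are at least $m^{-1/2}$ in absolute value. Since $\gamma_2(Z)\le\sqrt m$, their norms are at most $5m^{3/2}$.

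The next two lemmas are proved in Appendix A.

**Lemma 6.1.** *With probability $1-o(1)$, every product distribution $P$ whose marginals have no atom larger than $1/r$ satisfies*
$$\langle P,p_+(Z)\rangle\ge1\qquad\text{and}\qquad\langle P,p_-(Z)\rangle\le-1.$$

**Lemma 6.2.** *With probability $1-o(1)$, every real matrix within $1/3$ of $H$ in each entry has rank $\Omega(2^{n/2}/m^{3/2})$.*

**Theorem 6.1.** *With probability $1-o(1)$, the class $H$ has both of the following properties.*

1. *For every $0<\epsilon<1$, a one-measurement learner reaches expected error $\epsilon$ under every distribution from $\mathrm{poly}(n)/\epsilon^4$ copies.*
2. *Every linear space of functions that approximates all its concepts pointwise within $1/3$ has dimension at least $2^{n/2}/\mathrm{poly}(n)$.*

*Proof.* Part 2 is Lemma 6.2. For part 1, assume the conclusion of Lemma 6.1, fix a product distribution $P$, and let $\lambda=\epsilon/m$. Call a row or column *light* if its mass is at most $\lambda/r$. At most $2r/\lambda$ rows and columns are not light. We define a matrix $g_0$ in two cases.

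- Suppose that the light rows and the light columns each have total mass at least $\lambda$. Then Lemma 6.1 applies to $P$ conditioned on the light block. Let $g_0$ be a convex combination of $\sqrt m\,p_+(Z)$ and $\sqrt m\,p_-(Z)$ with mean zero on this block.
- Otherwise the light block has mass less than $\lambda$. Let $g_0=\sqrt m\,Z$, whose entries are at most $m$ in absolute value.

In both cases $g_0$ has margin at least 1 and norm at most $5m^2$. Let $g$ equal $g_0$ on the light block and $H$ elsewhere. Then $g$ has margin at least 1 and $|\langle P,g\rangle|\le1+\epsilon$. Each row or column that is not light adds at most 1 to the norm, so
$$\gamma_2(g)\le5m^2+2r/\lambda\le7m^2/\epsilon.$$
Dividing $g$ by $1+\epsilon$ shows that $\beta(H,7m^2/\epsilon)\ge1-\epsilon$. Theorem 4.1 completes the proof. ∎

### 6.3 Splitting a Class in Two

Concatenating two tunable networks computes the XOR of their functions [1]. This operation does not preserve learnability from two measurements.

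**Theorem 6.2.** *Let $n$ be large, and let $C$ be any class with at most $2^n$ inputs and $2^n$ concepts. There are classes $C^+$ and $C^-$ with the following properties.*

1. *Each $c\in C$ is both the XOR and the OR of some $c^+\in C^+$ and $c^-\in C^-$.*
2. *For each of $C^+$ and $C^-$, a two-measurement learner reaches expected error $\epsilon$ under every distribution from $\mathrm{poly}(n)/\epsilon^2$ copies.*

*Proof.* Fix a matrix $H$ satisfying Lemma 6.1, and identify the inputs and concepts with distinct rows and columns of it. Recall that the sign $-1$ encodes the bit 1. For $y=\pm1$, let $c^y(x)=-1$ exactly when $c(x)=-1$ and $H(x,c)=y$. This gives property 1.

If the table of $C^y$ is constant, no copies are needed. Otherwise, by Theorem 5.1, it suffices to prove that $\sigma(C^y)\ge1/(5m^{3/2})$. Fix a product distribution $P$.

Suppose that some row or column has mass above $1/r$. The entries of one label in it form a rectangle $R$ of mass at least $1/(2r)$. The matrix $g=-\mathbf 1_R$ has norm 1, vanishes on the entries of the other label, and has mean at most $-1/(2r)$. This is enough.

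Otherwise take $g=y\,p_{-y}(Z)/(5m^{3/2})$, which has norm at most 1. It is positive wherever $H=y$, and hence on all entries $-1$ of $C^y$. By Lemma 6.1 its mean is at most $-1/(5m^{3/2})$. ∎

Take $C$ to be the parities. By Example 5.1 and Theorem 5.1, constant advantage requires $\Omega(2^{n/2})$ copies. So the XOR or the OR of two classes of polynomial distribution-free statistical query complexity can have exponential complexity.

## 7 Conclusion

We have given a necessary and sufficient condition for a class to be learnable, under every distribution and from polynomially many copies, through the read-out qubit of a tunable network. It applies whenever $\ln|C|$ is polynomial. For every product distribution, the class must have an embedding of polynomial norm whose margin is nearly as large as the absolute value of its mean. When the qubit is measured twice, only one label has to be separated from the mean. Since evolvability implies learnability from correlational queries [7], the first condition is also necessary for distribution-independent evolvability with Boolean loss.

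The algorithms keep a weight for every concept, and may activate exponentially many gates. It remains to identify natural classes for which the embeddings and the weights can be handled in polynomial time. We have also not determined the best exponents in Theorems 4.1 and 5.1, or whether the factor $\ln|C|$ is needed.

## A Proofs

For $I\subseteq[m]$ and $w\in\{\pm1\}^m$, write $\chi_I(w)=\prod_{i\in I}w_i$.

### Proof of Lemma 6.1

We use the following tail bound [20, Theorem 9.23]. If $F$ has degree at most 3 on $\{\pm1\}^m$ and $t\ge(2e)^{3/2}$, then
$$\Pr\big[|F|\ge t\|F\|_2\big]\le\exp\big(-\tfrac3{2e}t^{2/3}\big).\tag{4}$$

By Hoeffding's inequality and a union bound, the following two statements hold with probability $1-o(1)$:

- **(i)** $|\langle v_a,v_{a'}\rangle|\le2\sqrt{mn}$ for all $a\ne a'$;
- **(ii)** $|Z(x,a)|\le2\sqrt n$ for all $x$ and $a$.

Fix vectors $v_a$ satisfying (i), a set $S$ of $r$ columns, and a sign $y$. Define
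$$F(u)=\frac1r\sum_{a\in S}p_y\big(\langle u,v_a\rangle/\sqrt m\big)-2y .$$
For uniform $u$, the variable $\langle u,v_a\rangle/\sqrt m$ is symmetric with variance 1. Hence $F$ has mean zero.

We next bound its variance. The function $p_y(\sum_iu_i/\sqrt m)$ is symmetric and has bounded variance. Let $W_1,W_2,W_3$ be its Fourier weights at levels 1, 2 and 3. The covariance of the summands for $a$ and $a'$ is
$$\sum_{j=1}^3W_j\,\mathbb E_{|I|=j}\,\chi_I(v_a\circ v_{a'})=\sum_{j=1}^3W_j\big(\rho^j+O(1/m)\big),\qquad\rho=\langle v_a,v_{a'}\rangle/m.$$
The equality compares sampling $j$ indices with and without replacement. By (i),
$$\|F\|_2^2=O\big(1/r+\sqrt{n/m}\big)=O(1/r).$$

Call a row $x$ *bad* for $(S,y)$ if $|F(u_x)|>1/2$. By (4), each row is bad with probability at most $\exp(-\Omega(n^{10/3}))$, independently of the others. The probability that some $(S,y)$ has $n^8$ bad rows is at most
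$$2N^rN^{n^8}\exp\big(-\Omega(n^{34/3})\big)=o(1),$$
since $N^r=2^{n^{11}}$.

Assume that this does not happen and that (ii) holds. Then $|F(u_x)|=O(n^{3/2})$ on every row. So the mean of $p_y(Z)$ over any $r\times r$ submatrix differs from $2y$ by at most
$$\tfrac12+\frac{n^8}{r}\,O(n^{3/2})<1$$
for large $n$. A distribution with no atom above $1/r$ is a convex combination of uniform distributions on sets of size $r$, and the lemma follows. ∎

### Proof of Lemma 6.2

Paturi's theorem [21] implies that a polynomial approximating the $\{0,1\}$-valued majority of $K$ bits within $1/3$ has degree $\Omega(K)$.

Let $J$ consist of the $\lfloor\sqrt m\rfloor$ even integers closest to $m/2$ on each side. By Paturi's theorem and linear programming duality, there are an integer $k=\Omega(\sqrt m)$ with $k<|J|$ and a function $\omega:J\to\mathbb R$ such that
$$\sum_d|\omega(d)|=1,\qquad\sum_d\omega(d)\operatorname{sign}(m-2d)\ge\tfrac23,$$
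and $\omega$ is orthogonal to all polynomials of degree at most $k$.

For $w\in\{\pm1\}^m$ with $d$ negative coordinates, put $\psi(w)=\omega(d)2^m/\binom md$ if $d\in J$, and $\psi(w)=0$ otherwise. The binomial probabilities on $J$ are $\Omega(m^{-1/2})$, so $|\psi|=O(\sqrt m)$.

The average of $\chi_I$ over the vectors with $d$ negative coordinates is a polynomial in $d$ of degree at most $|I|$. Hence $\hat\psi(I)=0$ for $|I|\le k$. All $d\in J$ are even, so $\chi_I=\chi_{[m]\setminus I}$ on the support of $\psi$. Thus $\hat\psi(I)=0$ for $|I|\ge m-k$ as well.

Each remaining level has at least $2^k$ equal coefficients. Parseval's identity gives $\hat\psi(I)^2=O(m2^{-k})$, and therefore
$$\sum_I\hat\psi(I)^4=O(m^22^{-k})\le1/N$$
for large $n$.

Let $A(x,a)=\psi(u_x\circ v_a)/N^2$. The quantity $N^4\operatorname{tr}\big((AA^{\top})^2\big)$ is the average, over $(x,x',a,a')$, of the product of $\psi$ around the corresponding 4-cycle. If $x\ne x'$ and $a\ne a'$, this product has expectation $\sum_I\hat\psi(I)^4$. The other quadruples form a fraction at most $2/N$, and each contributes $O(m^2)$. Hence $\mathbb E\,(N\|A\|)^4=O(m^2/N)$. By Markov's inequality, with probability $1-o(1)$,
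$$(N\|A\|)^4\le m^3/N.\tag{5}$$

The sums $\sum_{x,a}|A(x,a)|$ and $\langle A,H\rangle$ have expectations 1 and at least $2/3$ respectively. Entries in different rows and different columns are independent, so both variances are $O(m/N)$. With probability $1-o(1)$, both sums are therefore within $o(1)$ of their expectations.

Finally, let $G$ be within $1/3$ of $H$ in each entry. Its Frobenius norm is at most $4N/3$, so its trace norm is at most $\frac43N\sqrt{\operatorname{rank}G}$. We obtain
$$\tfrac13-o(1)\le\langle A,G\rangle\le\tfrac43N\|A\|\sqrt{\operatorname{rank}G}.$$
Together with (5), this gives $\operatorname{rank}G=\Omega(\sqrt N/m^{3/2})$. ∎
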